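# A Least-Squares Proof of Existence for Pseudo-Monotone Variational Inequalities and Complementarity Problems in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cottle and Yao proved that a variational inequality over a nonempty, closed, bounded, convex subset of a real Hilbert space is solvable if its mapping is pseudo-monotone and continuous on finite-dimensional subspaces. A short proof is given, for which hemicontinuity suffices. Its central step is to minimize a sum of squared violations and delete one term; no fixed-point, KKM, or minimax theorem is used. Their solvability criteria for unbounded closed convex sets and for complementarity problems over closed convex cones are then derived for the same mappings.

**Key Words.** Variational inequality problems, nonlinear complementarity problems, pseudo-monotone mappings, least squares.

## 1. Introduction

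Throughout, $H$ is a real Hilbert space, $K\subset H$ is nonempty, closed, and convex, and $f$ maps $K$ into $H$. The variational inequality problem (VIP) asks for $\bar x\in K$ with

$$\langle x-\bar x,f(\bar x)\rangle\ge 0,\qquad\text{for all }x\in K.$$

When $K$ is a cone, with dual cone $K^*=\{v\in H\mid\langle x,v\rangle\ge0,\ \forall x\in K\}$, the nonlinear complementarity problem (NCP) asks for $\bar x\in K$ with

$$f(\bar x)\in K^*\quad\text{and}\quad\langle\bar x,f(\bar x)\rangle=0.$$

Cottle and Yao (Ref. 1) studied both problems for mappings that are pseudo-monotone in Karamardian's sense (Ref. 2) and continuous on finite-dimensional subspaces. Their key theorem (Ref. 1, Theorem 2.1) states that VIP is then solvable if $K$ is bounded. See Ref. 3 for extensions to Banach spaces.

The proof in Ref. 1 applies the Hartman–Stampacchia theorem (Ref. 4), an equivalent of Brouwer's theorem, on finite-dimensional sections of $K$. Another standard route, used for monotone mappings in Ref. 5, goes through the Knaster–Kuratowski–Mazurkiewicz (KKM) principle, which is also equivalent to Brouwer's theorem. It is known that this depth can be avoided. The sets to which the KKM principle is applied are convex, and for convex sets the principle has elementary proofs. See Granas and Lassonde (Refs. 6–7) and Ben-El-Mechaiekh (Ref. 8), and see John (Ref. 9) for the connection with generalized monotonicity. Crouzeix (Ref. 10) gives an elementary treatment of the monotone finite-dimensional case.

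The simplest earlier proof known to us combines the argument of Granas and Lassonde, as presented in Ref. 11, Theorem 1, with weak compactness and Minty's lemma. The purpose of this paper is to simplify its one substantial step, the solution of a finite system of linear inequalities. Section 2 reduces that step to a single tangent-plane inequality, compares the two arguments, and treats unbounded sets. Section 3 derives the existence results for NCP, and Section 4 records an application. Apart from elementary calculus, the only result taken without proof is that a closed, bounded, convex subset of $H$ is weakly compact.

## 2. Solvability of Variational Inequality Problems

We call $f$ pseudo-monotone if, for all $x,y\in K$,

$$\langle y-x,f(x)\rangle\ge0\quad\text{implies}\quad\langle y-x,f(y)\rangle\ge0. \tag{1}$$

This holds whenever $f$ is monotone, that is, whenever $\langle y-x,f(y)-f(x)\rangle\ge0$ for all $x,y\in K$. We call $f$ hemicontinuous if, for all $x,y\in K$, the function

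$$t\mapsto\langle y-x,f(x+t(y-x))\rangle$$

is continuous on $[0,1]$. Since a segment lies in a subspace of dimension at most two, continuity on finite-dimensional subspaces implies hemicontinuity.

We write $\operatorname{conv}(F)$ for the convex hull of $F$, and $t^+$ for $\max\{t,0\}$. Interior and boundary are denoted by $\operatorname{int}$ and $\partial$, with a subscript $K$ when taken relative to $K$.

The first lemma is Minty's classical device (Ref. 12; cf. Ref. 1, Lemma 2.1).

**Lemma 2.1.** Let $f$ be hemicontinuous. If $\bar x\in K$ satisfies $\langle y-\bar x,f(y)\rangle\ge0$ for all $y\in K$, then $\bar x$ solves VIP.

**Proof.** Given $x\in K$, take $y=\bar x+t(x-\bar x)$ with $0<t\le1$, divide by $t$, and let $t\to0$. $\square$

The second lemma contains the main step.

**Lemma 2.2.** Let $f$ be pseudo-monotone, and let $F\subset K$ be finite and nonempty. Then the function

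$$\Phi_F(x)=\sum_{y\in F}\big(\langle x-y,f(y)\rangle^+\big)^2$$

vanishes at some point of $\operatorname{conv}(F)$.

**Proof.** The function $t\mapsto(t^+)^2$ is convex and has the continuous derivative $2t^+$. So $\Phi_F$ is convex and continuously differentiable on $H$.

We use induction on the size of $F$. If $F=\{y\}$, then $\Phi_F(y)=0$. Otherwise, let $x$ minimize $\Phi_F$ over the compact set $\operatorname{conv}(F)$. Since $x$ is a convex combination of points of $F$, some $y\in F$ satisfies $\langle y-x,f(x)\rangle\ge0$. By (1), $\langle x-y,f(y)\rangle\le0$. Hence the term of $\Phi_F$ indexed by $y$ has value zero and gradient zero at $x$.

Put $G=F\setminus\{y\}$. By induction, $\Phi_G(z)=0$ for some $z\in\operatorname{conv}(G)\subset\operatorname{conv}(F)$. Then

$$0=\Phi_G(z)\ge\Phi_G(x)+\langle z-x,\nabla\Phi_G(x)\rangle=\Phi_F(x)+\langle z-x,\nabla\Phi_F(x)\rangle\ge\Phi_F(x). \tag{2}$$

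The first inequality holds because $\Phi_G$ is convex, and the last because $x$ minimizes $\Phi_F$ on the segment from $x$ to $z$. Thus $\Phi_F(x)=0$. $\square$

**Theorem 2.1.** Let $K\subset H$ be nonempty, closed, bounded, and convex, and let $f:K\to H$ be pseudo-monotone and hemicontinuous. Then VIP has a solution.

**Proof.** The sets

$$M(y)=\{x\in K\mid\langle x-y,f(y)\rangle\le0\},\qquad y\in K,$$

are weakly closed subsets of the weakly compact set $K$. By Lemma 2.2, any finitely many of them have a common point. Hence all of them have a common point, and it solves VIP by Lemma 2.1. $\square$

**Remark 2.1.** The conclusion of Lemma 2.2 is known; see Ref. 13 for monotone mappings and Ref. 9 for a class containing the pseudo-monotone ones. The plan of combining induction with a minimization is that of Granas and Lassonde. Sums of squared positive parts were used for the minimax theorem by Brown and von Neumann (Ref. 14) and by Nikaidô, whose method is presented in Ref. 15. What is contributed here is the deletion step leading to (2).

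**Remark 2.2.** For $n$ sets, the proof in Ref. 11, Theorem 1, uses the induction hypothesis $n$ times to select $n$ auxiliary points, and these span a second polytope. On that polytope it minimizes the largest of $n$ distance functions. Assuming the minimum to be positive, it perturbs the minimizer and reaches a contradiction from two separate estimates, one by continuity and one by convexity.

The proof above minimizes first, on $\operatorname{conv}(F)$ itself, and then uses the induction hypothesis for a single subset. The second polytope, the distance functions, and the argument by contradiction are not needed. Because a satisfied inequality affects neither the value nor the gradient of $\Phi_F$, the perturbation and its two estimates are replaced by the one line (2).

We turn to sets that may be unbounded. The following conditions are those of Ref. 1, Theorem 2.2, and the proof is a condensed form of the one given there.

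**Theorem 2.2.** Let $K\subset H$ be nonempty, closed, and convex, and let $f:K\to H$ be pseudo-monotone and hemicontinuous. Then the five conditions below are equivalent.

(i) VIP has a solution.

(ii) For some $u\in K$ and some $r>\|u\|$, every $x\in K$ of norm $r$ satisfies $\langle x-u,f(x)\rangle\ge0$.

(iii) For some $r>0$, the set $K$ contains a point of norm at most $r$, and every $x\in K$ of norm $r$ admits $u\in K$ with $\|u\|<r$ and $\langle x-u,f(x)\rangle\ge0$.

(iv) For some closed convex $E\subset H$ with nonempty interior, $K\cap E$ is nonempty and bounded, and every $x\in K\cap\partial(E)$ admits $u\in K\cap\operatorname{int}(E)$ with $\langle x-u,f(x)\rangle\ge0$.

(v) For some closed, bounded, convex $B\subset K$ with $\operatorname{int}_K(B)\ne\varnothing$, every $x\in\partial_K(B)$ admits $u\in\operatorname{int}_K(B)$ with $\langle x-u,f(x)\rangle\ge0$.

**Proof.**

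(i) implies (ii). Take a solution for $u$, take any $r>\|u\|$, and apply (1).

(ii) implies (iii). Use the same $r$ and $u$.

(iii) implies (iv). Take for $E$ the closed ball of radius $r$ about the origin.

(iv) implies (v). Put $B=K\cap E$. The set $K\cap\operatorname{int}(E)$ is nonempty, since a point of $B$ either belongs to it or lies on $\partial(E)$, in which case (iv) supplies a point that does. Being open in $K$ and contained in $B$, this set lies in $\operatorname{int}_K(B)$. Therefore

$$\partial_K(B)=B\setminus\operatorname{int}_K(B)\subset K\cap\partial(E),$$

and (v) follows from (iv).

(v) implies (i). Theorem 2.1, applied on $B$, gives $\bar x\in B$ that minimizes $\ell=\langle\cdot,f(\bar x)\rangle$ over $B$. There is $u\in\operatorname{int}_K(B)$ with $\ell(u)\le\ell(\bar x)$: take $u=\bar x$ if $\bar x\in\operatorname{int}_K(B)$, and use (v) otherwise. So $u$ also minimizes $\ell$ over $B$. For any $x\in K$, the point $u+t(x-u)$ lies in $B$ for small $t>0$. Hence $\ell(x)\ge\ell(u)=\ell(\bar x)$, and $\bar x$ solves VIP. $\square$

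## 3. Solvability of Complementarity Problems

The passage from VIP to NCP is due to Karamardian (Ref. 16, Lemma 3.1).

**Lemma 3.1.** If $K$ is a closed convex cone, then VIP and NCP have the same solutions.

**Proof.** Let $\bar x$ solve VIP. The choices $x=0$ and $x=2\bar x$ give $\langle\bar x,f(\bar x)\rangle=0$, and VIP then reads $f(\bar x)\in K^*$. Conversely, if $\bar x$ solves NCP, then $\langle x-\bar x,f(\bar x)\rangle=\langle x,f(\bar x)\rangle\ge0$ for all $x\in K$. $\square$

Together with Theorem 2.2, this proves the following result, which contains Ref. 1, Theorem 3.1.

**Theorem 3.1.** Let $K\subset H$ be a closed convex cone, and let $f:K\to H$ be pseudo-monotone and hemicontinuous. Then each of conditions (ii)–(v) of Theorem 2.2 is necessary and sufficient for NCP to have a solution.

Two sufficient conditions follow.

**Theorem 3.2.** Let $K\subset H$ be a closed convex cone, and let $f:K\to H$ be pseudo-monotone and hemicontinuous. Then NCP has a solution in either of these cases:

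(a) $\langle x,f(x)\rangle\ge0$ for all $x\in K$ of sufficiently large norm;

(b) $f(u)\in\operatorname{int}(K^*)$ for some $u\in K$.

**Proof.** We verify condition (ii) of Theorem 2.2. In case (a), take $u=0$ and $r$ large.

In case (b), choose $\delta>0$ such that $K^*$ contains the closed ball of radius $\delta$ about $f(u)$. For nonzero $x\in K$, pairing $x$ with $f(u)-\delta x/\|x\|\in K^*$ gives $\langle x,f(u)\rangle\ge\delta\|x\|$. Take

$$r>\max\{\|u\|,\ \langle u,f(u)\rangle/\delta\}.$$

Every $x\in K$ of norm $r$ then satisfies $\langle x-u,f(u)\rangle\ge0$, and so $\langle x-u,f(x)\rangle\ge0$ by (1). $\square$

**Remark 3.1.** Case (a) covers the three coercivity conditions of Ref. 1, Theorem 3.2. Case (b) contains Ref. 1, Theorem 3.3, the Hilbert space version of Karamardian's theorem (Ref. 2, Theorem 4.1). Here $K$ need not have an interior point, and the finite-dimensional theorem is not invoked.

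## 4. An Application

Isac and Théra (Ref. 17) considered NCP for mappings of the form

$$T(x)=x-L_1(x)+L_2(x),\qquad L_1,L_2:K\to H.$$

The results obtained for this class in Ref. 1, Section 4, take the following form.

**Theorem 4.1.** Let $K\subset H$ be a closed convex cone, and let $T$ be hemicontinuous.

(a) If $T$ is pseudo-monotone and $\langle x,T(x)\rangle\ge0$ for all $x\in K$ of sufficiently large norm, then NCP for $T$ has a solution.

(b) If $-L_1$ and $L_2$ are monotone, then NCP for $T$ has exactly one solution.

**Proof.** Part (a) is Theorem 3.2(a). In part (b), we have

$$\langle x-y,T(x)-T(y)\rangle\ge\|x-y\|^2,\qquad\text{for all }x,y\in K. \tag{3}$$

Thus $T$ is monotone, and $y=0$ gives $\langle x,T(x)\rangle\ge\|x\|^2-\|x\|\,\|T(0)\|$. So (a) applies. If $x$ and $y$ are both solutions, adding their variational inequalities shows that the left side of (3) is nonpositive, whence $x=y$. $\square$

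**Remark 4.1.** In the model of a thin elastic plate under unilateral conditions (Refs. 1 and 17), $K$ is the cone of admissible nonnegative deflections, $L_1=\lambda L$ with $\lambda\ge0$ and $L$ a compact linear operator, and $L_2$ is continuous. Hence $T$ is continuous, and an equilibrium state exists under the hypotheses of either part of Theorem 4.1. The theorem does not assert that this state is nonzero.
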